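# A Sharp Jitter Threshold for Joining a Synchronized Pulse-Coupled Oscillator Network Under Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang and Wang proved that dense networks of pulse-coupled oscillators can synchronize against attackers restricted only by a minimum pulse separation $\epsilon$. They assumed exact timing and left late turn-on open. We determine how far their guarantee extends when delays carry independent Gaussian jitter of known standard deviation $\sigma$, clipped far in the tails. Consider a late oscillator that hears $M$ attackers and $L$ synchronized neighbors that keep firing on schedule. Suppose that $\ln L\ll M\ll L$, and that the network size and the ratio of the period to $\epsilon$ are polynomial in $L$. We prove a sharp threshold at $\sigma_c=\epsilon L\sqrt{\ln L}/(\kappa M)$, where $\kappa=5.8077\ldots$ is $\pi$ divided by the Hörmander–Bernhardsson constant. At $\sigma=x\sigma_c$, three periods suffice to join if $x<1$, whereas $L^{x^2-1+o(1)}$ periods are necessary and sufficient if $x>1$. We also construct networks, within Wang and Wang's conditions, on which every mechanism with a bounded pulse budget needs time exponential in $(\sigma M/\epsilon N)^2$, up to a factor of order $N$, the network size. This bound requires sufficiently many attackers who can predict the legitimate oscillators. Against attackers who only react, we prove it with the power $2/3$ in place of $2$.

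**Index Terms**—Pulse-coupled oscillators, Byzantine attacks, timing jitter, lower bounds.

## I. Introduction

Pulse-coupled oscillators (PCOs) keep a common time by exchanging pulses that carry neither data nor a sender's name [1], [2]. This saves energy, but a receiver cannot tell an attacker's pulse from a legitimate one. Several resilient designs therefore limit attackers to about two pulses per period [3], [4]. Wang and Wang [5] removed this limit and required only that each attacker separate its pulses by more than the channel constant $\epsilon$. They synchronize $N$ oscillators of degree $d>\lfloor 2N/3\rfloor$ against $M<d-\lfloor 2N/3\rfloor$ attackers. Afterwards the legitimate oscillators fire together once per free-running period, whatever the attackers do.

That result assumes exact pulse timing and a common start, and [5] names different turn-on times as future work. With exact timing, a newcomer can recognize a synchronized network by a burst of more than $M$ simultaneous pulses. Real timestamps, however, have errors that are commonly modeled as Gaussian [6]. These errors spread the burst over an interval in which each attacker may fire many times.

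Existing treatments of uncertain delays do not cover this situation. Lenzen and Rybicki [7] obtain self-stabilizing Byzantine synchronization when receivers can identify senders. Yu et al. [4] use anonymous pulses and tolerate $O(\sqrt N)$ faults, but restrict the attackers' firing rate. Table 1 compares the settings.

*Table 1. Settings of Byzantine pulse synchronization results.*

| Approach | Anonymous pulses | Attack at full channel rate | Uncertain delays | Clock drift | Start |
|---|---|---|---|---|---|
| [5] | √ | √ | × | × | common |
| [4] | √ | × | √ | √ | arbitrary |
| [7] | × | √ | √ | √ | arbitrary |
| This paper | √ | √ | Gaussian | × | a minority starts late |

In this paper we show that the cost of a late start is governed by $\lambda=\sigma M/(\epsilon L)$, where $L$ is the number of synchronized neighbors. This is the number of attack pulses that fit into one standard deviation of the jitter, divided by the size of a legitimate burst. Our contributions are listed below. All assume large $\lambda$ and distant clipping, as in (2), and the lower bounds also need enough attackers, as in (3).

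1. We give a mechanism that joins in $e^{O(\lambda^2)}/L$ periods, up to a logarithmic factor and three extra periods, if synchronized neighbors outnumber all others by a fixed factor. The exponent tends to $\kappa^2\lambda^2$ as that factor grows (Theorem 1).
2. We prove that the exponent $\kappa^2\lambda^2$ cannot be improved if the synchronized neighbors keep their schedule, as [5] guarantees (Theorem 2). This yields the sharp threshold.
3. We prove an exponential lower bound even when all oscillators may adapt, subject to a pulse budget, on networks that satisfy the conditions of [5] (Theorem 3).

The closest mathematical work concerns location estimation under mean-shift contamination [8]–[10]. We borrow its plan of deconvolving for the upper bound and matching low frequencies for the lower bound. There the outliers either form a minority or have a decaying characteristic function. Here they may be a large majority even near the true location, are chosen adaptively, and are limited only by their spacing. The legitimate bursts also have a fixed size, so matching average intensities does not suffice to hide them. We handle this with a form of the soft local time coupling of Popov and Teixeira [11].

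Sections II and III give the network and attacker models. Section IV presents the mechanism and Section V analyzes it. Section VI proves the matching lower bound. Section VII treats networks in which every oscillator may adapt.

## II. Preliminaries

There are $N$ oscillators on a directed graph. Its degree $d$ is the least of all indegrees and outdegrees. Phases are measured in seconds modulo the period $T$, and all clocks run at unit speed.

A pulse sent at time $s$ reaches each out-neighbor at time $s+D+\xi$. The jitter $\xi$ is $\sigma Z$ clipped to $[-D/2,D/2]$, where $Z$ is standard normal. It is drawn afresh for each receiver when the pulse is sent. The receiver records only the *timestamp* $s+\xi$, on a clock that starts when it is turned on. The values $T,D,\sigma,\epsilon$ are known.

*Definition 1 (Synchronization):* The legitimate oscillators are $\Delta$-synchronized at time $t$ if, for some $\theta$, all their phases are within $\Delta$ of $t'-\theta$ modulo $T$ at every $t'\in[t,t+T]$.

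*Definition 2 (Joining):* A *core* is a set of legitimate oscillators that fire exactly at the times $\theta+jT$. Oscillators that start together can form one by starting at phase $0$ and ignoring all pulses. A *latecomer* is turned on afterwards and knows that it is late. Its in-neighbors are $L$ core oscillators, $M\le L$ attackers, and $J$ other oscillators whose pulses are at least $T$ apart. It *joins* by estimating $\theta$ modulo $T$ to within $\sigma$.

Put
$$\lambda=\frac{\sigma M}{\epsilon L},\qquad H=\lambda^2+\ln\frac{NT}{\epsilon}. \tag{1}$$
Every theorem assumes, for a sufficiently large constant $C_0$, that
$$\lambda\ge C_0,\qquad D^2\ge C_0H\sigma^2,\qquad T\ge 4D. \tag{2}$$
Thus $\epsilon\le\sigma\le D$, and a delay is clipped with probability at most $2e^{-D^2/8\sigma^2}\le 2e^{-C_0H/8}$. The lower bounds also assume
$$M\ge C_0H. \tag{3}$$
In the proofs, $C$ and $c$ denote positive constants that depend only on the fixed constants of the statement. We always choose $C_0$ last.

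Write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$ and $f_\pm=\max\{\pm f,0\}$. Let $\mathcal P$ be the space of real, continuous, integrable functions whose transforms vanish outside $[-1,1]$. Define
$$\kappa=\inf\{\|f\|_1: f\in\mathcal P,\ f(0)=1\}. \tag{4}$$
By rescaling, $\kappa=\pi/\mathscr C$, where $\mathscr C$ is the best constant in $|f(0)|\le\mathscr C\|f\|_1$ for spectrum in $[-\pi,\pi]$. Hörmander and Bernhardsson [12] proved $0.5409288219<\mathscr C<0.5409288220$; see also [13]. Hence $\kappa^2=33.73\ldots$.

Let $\varphi_\tau$ be the centered normal density of variance $\tau^2$, and let $\varphi=\varphi_\sigma$. For $\alpha\in(1/2,1)$, put
$$\tau=\sigma\sqrt\alpha,\qquad w(t)=e^{-(1-\alpha)t^2/(2\alpha\sigma^2)},\qquad A(y)=e^{-(1-\alpha)y^2/(2\sigma^2)}.$$
Completing the square gives
$$w(t)\,\varphi(y-t)=\sqrt\alpha\,A(y)\,\varphi_\tau(t-\alpha y). \tag{5}$$

## III. Attacker Model

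*Byzantine Attacker:* As in [5], an attacker may fire at any times more than $\epsilon$ apart, and each pulse goes to all its out-neighbors. Attackers may collude. They cannot remove pulses or choose delays, and their own pulses are jittered like all others.

We distinguish three levels of knowledge.

- *Oblivious* attackers know the core's schedule and observe nothing.
- *Reactive* attackers see each legitimate pulse and its sender when it is emitted.
- *Predictive* attackers also know the turn-on times, the delays of all pulses already sent, and any random bits that the legitimate oscillators will use.

**Remark 1.** Against a deterministic mechanism, a predictive attacker needs only the turn-on times and the current state, including pulses in flight. Our mechanism withstands predictive attackers, while the matching lower bound uses oblivious ones.

**Remark 2.** Joining is impossible when $M\ge L$, because $L$ attackers can fire at the times $\theta+T/2+jT$.

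## IV. A Pulse-Based Joining Mechanism

The timestamps of a core burst have peak density $L/(\sigma\sqrt{2\pi})$, while attackers can sustain a density close to $M/\epsilon$. For large $\lambda$, the burst therefore need not be the busiest part of the period. We replace pulse counts by a weighted sum that undoes the jitter on a band of frequencies, in the manner of a deconvolution kernel [14].

Given $f\in\mathcal P$, a bandwidth $\Omega$ and $\alpha\in(1/2,1)$, put $\Lambda=\sigma\Omega$ and
$$h(y)=\frac1{2\pi\sqrt\alpha}\int_{-1}^1\hat f(\omega)\exp\Big(\frac{i\omega\Omega y}{\alpha}+\frac{\omega^2\Lambda^2}{2\alpha}\Big)d\omega .$$
Then $h$ is real, $|h|\le Ce^{\Lambda^2/(2\alpha)}$, and $(h*\varphi_\tau)(\alpha t)=f(\Omega t)/\sqrt\alpha$. By (5),
$$F(t):=\mathbb E\,(wh)(t+\sigma Z)=A(t)f(\Omega t). \tag{6}$$
Let $g=wh$ on $[-T/2,T/2)$ and $g=0$ elsewhere.

---

*Pulse-Based Joining Mechanism (Mechanism 1):*

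1. The latecomer stays silent for $K+2$ periods and records the timestamps $y$.
2. For each $x$ in a uniform grid of $\lceil\lambda^2T/\sigma\rceil$ points of $[0,T)$, it computes
$$S(x)=\frac1K\sum_{k=1}^K\sum_y g(y-x-kT).$$
3. It takes a maximizer $\hat\theta$ of $S$. From then on its phase is $t-\hat\theta$ modulo $T$, and it fires whenever this phase is $0$.

---

## V. Joining in the Presence of Attacks

We first bound the influence of one sender. Let $V_f(\delta)$ be the supremum of $\sum_{t\in X}f_+(t)+\sum_{t\in Y}f_-(t)$ over sets $X,Y$, each with all gaps at least $\delta$.

**Lemma 1.** *There is $f\in\mathcal P$ with $f(0)=1$, $|f(t)|\le C/t^2$, and $V_f(\delta)\le a/\delta+b$ for all $\delta>0$, in each of these cases:*

*(i) $a=8$ and $b=1$;*

*(ii) $a>\kappa$ is arbitrary and $b$ depends only on $a$.*

*Proof.* (i) Take $f(t)=(\sin(t/2)/(t/2))^2$. It is nonnegative and lies below $\min\{1,4/t^2\}$, an envelope with integral $8$. The point of $X$ nearest to $0$ contributes at most $1$. Every other point $t$ has $|t|\ge\delta/2$. Its contribution is therefore at most the average of the envelope over the interval of length $\delta$ extending from $t$ toward $0$. These intervals have disjoint interiors.

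(ii) Choose $f_0\in\mathcal P$ with $f_0(0)=1$ and $\|f_0\|_1<a$. Choose a Schwartz function $\chi\in\mathcal P$ with $|\chi|\le\chi(0)=1$. For small $\eta>0$, the function $f(t)=f_0((1-\eta)t)\chi(\eta t)$ is a Schwartz function in $\mathcal P$ with $\|f\|_1\le a$. As in Gallagher's proof of the large sieve [15],
$$f_\pm(t)\le\frac1\delta\int_t^{t+\delta}f_\pm+\int_t^{t+\delta}|f_\pm'|.$$
Summing over $X$ and $Y$ proves the claim with $b=\|f'\|_1$. ∎

**Theorem 1.** *Fix $\beta\in(0,1)$ and $q$ such that either*

*(a) $q>64/(1-\beta)^2$, or*

*(b) $q>\kappa^2$ and $\beta$ is sufficiently small in terms of $q$.*

*Suppose that $M+J\le\beta L$ and that (2) holds with $C_0=C_0(\beta,q)$. Then $f,\Omega,\alpha$ can be chosen so that, for every $p\in(0,1)$ and every integer*
$$K\ge\frac{e^{q\lambda^2}}{L}\ln\frac{T}{\sigma p},$$
*Mechanism 1 joins with probability at least $1-p$ against predictive attackers.*

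*Proof.* In either case Lemma 1 gives $f,a,b$ with $b\beta<1$ and $a^2/(1-b\beta)^2<q$. Choose $\gamma>0$ small and $\alpha$ close to $1$, and set
$$\Omega=\frac{aM}{(1-b\beta-8\gamma)L\epsilon},$$
so that $\Lambda^2/\alpha=q'\lambda^2$ with $q'<q$.

Fix a grid point $x$ and reveal the received pulses in the order in which they are sent. A pulse sent at $s$ adds $X=\sum_k g(s+\xi-x-kT)$ to $KS(x)$. Its jitter $\xi$ is independent of $s$ and the past. Let $Km(x)$ be the sum of the conditional means of these contributions.

*Part I (the conditional mean):* For a given $k$, only pulses with $|s-x-kT|\le T$ contribute, and there are at most $3NT/\epsilon$ of them. By (6),
$$|\mathbb E\,g(t+\xi)-F(t)|\le\|h\|_\infty\big(4e^{-D^2/8\sigma^2}+w(T/2)\big).$$
Condition (2) therefore gives $|m(x)-\mu(x)|\le\gamma L/2$, where
$$\mu(x)=\frac1K\sum_{k=1}^K\ \sum_{s:\,|s-x-kT|\le T}F(s-x-kT).$$

*Part II (the true phase has the larger mean):* Let $x_0$ be the grid point nearest to $\theta$, and let $x$ be farther than $\sigma$ from $\theta$, both modulo $T$.

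Since $0<A\le1$, we have $-f_-(\Omega t)\le F(t)\le f_+(\Omega t)$. Whatever their firing times, the senders outside the core thus contribute to $\mu(x)-\mu(x_0)$ at most
$$MV_f(\epsilon\Omega)+JV_f(T\Omega)\le(1-b\beta-8\gamma)L+\frac{aJ}{T\Omega}+b(M+J)\le(1-7\gamma)L.$$
The last step uses $T\Omega\ge\Lambda\ge a\lambda$.

Each inner sum defining $\mu$ contains at most three core bursts. A burst at distance at least $\sigma$ from the center contributes at most $CL/\Lambda^2\le\gamma L/3$ in absolute value. For $x_0$, one burst lies within $\sigma/\lambda^2$ of the center and contributes at least $(1-\gamma)L$. Hence the core contributes at least $(1-3\gamma)L$ to $\mu(x_0)-\mu(x)$. Together with Part I, this gives
$$m(x_0)-m(x)\ge3\gamma L. \tag{7}$$

*Part III (concentration):* At most one term of $X$ is nonzero. So $|X|\le\|h\|_\infty$ and $X^2\le\|h\|_\infty^2\sum_kw(s+\xi-x-kT)$. Also,
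$$\mathbb E\,w(t+\xi)\le w(t/2)+\mathbb P(|\sigma Z|\ge|t|/2)\le3e^{-ct^2/\sigma^2}.$$
Summing over each sender's separated pulses bounds the total conditional variance by
$$CKe^{q'\lambda^2}\big(L+J+M(1+\sigma/\epsilon)\big)\le CK\lambda Le^{q'\lambda^2}.$$

Freedman's inequality [16] states that a martingale with increments bounded by $B$ and total conditional variance at most $V$ deviates by $z$ or more with probability at most $2\exp(-z^2/(2V+2Bz))$. It yields
$$\mathbb P\big(|S(x)-m(x)|\ge\gamma L\big)\le2\exp\big(-cKLe^{-q'\lambda^2}/\lambda\big)\le2(\sigma p/T)^{\lambda}.$$
There are at most $2\lambda^2T/\sigma$ grid points, and $T/\sigma\ge4$. So with probability at least $1-p$ no grid point has such a deviation. Then (7) puts every maximizer within $\sigma$ of $\theta$. ∎

**Remark 3.** The latecomer needs only a lower bound $L$ and upper bounds $M,J$. Missing attackers and missing other senders can be treated as silent. If there are $L'>L$ core neighbors, apply the theorem with $L'$ and $\epsilon'=\epsilon L/L'$. This leaves $\lambda$ and $\Omega$ unchanged and at most doubles $H$.

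**Corollary 1.** *Let $d>\lfloor2N/3\rfloor$ and $M<d-\lfloor2N/3\rfloor$, as in [5]. Suppose that at most $N/12$ legitimate oscillators are late and that the others form a core. Put $L=\lceil7N/12\rceil$ and assume (2). With probability at least $1-p$, every latecomer joins within*
$$3+e^{785\lambda^2}L^{-1}\ln\big(NT/(\sigma p)\big)$$
*periods of being turned on.*

*Proof.* We have $d-M>2N/3$ and $M<N/3$. Each latecomer therefore has at least $L$ core in-neighbors, and $M+J\le5N/12$. Apply Theorem 1(a) and Remark 3 with $\beta=5/7$ and failure probability $p/N$. ∎

## VI. A Matching Lower Bound

Write $\mathrm{Poi}(I)$ for the Poisson process with intensity $I$, and $d_{TV}$ for total variation distance. We use three standard facts.

**(F1)** Adding independent $N(0,\sigma^2)$ errors to $\mathrm{Poi}(I)$ gives $\mathrm{Poi}(I*\varphi)$. The distance between $\mathrm{Poi}(I)$ and $\mathrm{Poi}(I')$ is at most $\int|I-I'|$, and its square is at most $\int(I-I')^2/I$ [17].

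**(F2)** For $0<\gamma\le1$, a sum of at most $L$ independent unit exponentials exceeds $(1+\gamma)L$ with probability at most $e^{-\gamma^2L/4}$, by Chernoff's bound.

**(F3)** Consider a Poisson process with intensity at most $(1-\gamma)m/\epsilon$ on an interval $U$. Except with probability $(|U|m/\epsilon)e^{-\gamma^2m/2}$, no point is followed by $m$ others within time $\epsilon$. This follows by bounding the expected number of such points with Chernoff's bound. Outside this event, $m$ attackers can legally emit the process, or any subset of it, by taking turns. In our attacks they stop if a violation would occur.

The next lemma shows that, after jitter, a bounded signed intensity can imitate one pulse.

**Lemma 2.** *Fix $\alpha\in(1/2,1)$ and let $\Lambda=\sigma\Omega\ge1$. There is a real function $\psi$, supported in $[-W,W]$ with $\sigma\le W\le C\sigma\Lambda$, such that $|\psi|\le\Omega/\kappa$ and $\zeta=\psi*\varphi-\varphi$ satisfies*
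$$|\zeta(y)|\le C\sigma^{-1}\Lambda^2\exp\big(-\alpha\Lambda^2/2-cy^2/\sigma^2\big). \tag{8}$$

*Proof.* Consider the real, continuous, integrable functions with spectrum in $[-\Omega,\Omega]$. By (4), evaluation at $0$ has norm $\Omega/\kappa$ on this subspace of $L^1$. The Hahn–Banach theorem gives $\psi_0$ with $|\psi_0|\le\Omega/\kappa$ and $\int\psi_0f=f(0)$ for every such $f$.

Define $r$ by $\hat r(\omega)=\min\{e^{-\tau^2\omega^2/2},e^{-\tau^2\Omega^2/2}\}$. Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's identity give
$$\|r\|_\infty\le C\Omega e^{-\alpha\Lambda^2/2},\qquad\|r\|_1^2\le\tau\|\hat r\|_2^2+\tau^{-1}\|\hat r'\|_2^2\le C\Lambda e^{-\alpha\Lambda^2}.$$
Every translate of $\varphi_\tau-r$ has spectrum in $[-\Omega,\Omega]$. Using (5) both under the integral and at $t=0$, we obtain
$$(\psi_0w)*\varphi(y)-\varphi(y)=\sqrt\alpha\,A(y)\Big[\int\psi_0(t)\,r(t-\alpha y)\,dt-r(-\alpha y)\Big].$$
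This expression obeys the bound (8).

Finally, choose $W>0$ with $w(W)=e^{-\Lambda^2}$, and let $\psi$ be $\psi_0w$ restricted to $[-W,W]$. The discarded part has absolute value at most $\Omega e^{-\Lambda^2/2}\sqrt w$. Its convolution with $\varphi$ also obeys (8). ∎

A fixed number of legitimate pulses can be hidden by lowering a Poisson intensity by a random amount. The following is a version of the soft local time coupling [11], with a direct proof.

**Lemma 3.** *Let $\nu_1,\dots,\nu_\ell$ be probability densities, and let $I$ be an integrable intensity with $I\ge R\nu_j$ for each $j$. Let $G_1,\dots,G_\ell$ be independent unit exponentials. Suppose that, given values with $\sum G_j\le R$, a process $\Pi$ consists of one point from each $\nu_j$ together with $\mathrm{Poi}(I-\sum G_j\nu_j)$, all independent. Then*
$$d_{TV}(\Pi,\mathrm{Poi}(I))\le\mathbb P\Big(\sum G_j>R\Big).$$

*Proof.* Fix a configuration $\{y_1,\dots,y_n\}$ and put $P(z)=\prod_i\big(I(y_i)-\sum_jz_j\nu_j(y_i)\big)$. The density of $\mathrm{Poi}(I)$ at this configuration is $e^{-\int I}P(0)$. The density of $\Pi$, restricted to the event $\sum G_j\le R$, is
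$$e^{-\int I}\int_{z\ge0,\ \sum z_j\le R}(-\partial_1)\cdots(-\partial_\ell)P(z)\,dz.$$
Indeed, the derivatives sum over the ways of assigning distinct points to $\nu_1,\dots,\nu_\ell$. The exponential density $e^{-\sum z_j}$ cancels the factor $e^{\sum z_j}$ in the Poisson normalization.

On this simplex, $P$ and all its signed derivatives $(-\partial_1)\cdots(-\partial_j)P$ are nonnegative. Integrate in $z_\ell$ and discard the nonpositive term from the upper endpoint. What remains is the same integral for $\ell-1$ variables, with $z_\ell=0$. By induction, the integral is at most $P(0)$. The restricted law is therefore dominated by that of $\mathrm{Poi}(I)$, which proves the claim. ∎

**Theorem 2.** *Fix $0<q<\kappa^2$. Let $M\le L$ and $J=0$, and assume (2) and (3) with $C_0=C_0(q)$. For every integer $1\le K\le e^{q\lambda^2}/L$ there is an oblivious attack with the following property. Every estimate of $\theta$ formed from the first $K$ periods errs by at least $T/4$ with probability at least $0.45$, for one of $\theta=0$ and $\theta=T/2$.*

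*Proof.* We show that for either value of $\theta$ the observations are within distance $0.05$ of one common process.

*Part I (the attack):* Choose $\gamma>0$ small and $\alpha$ close to $1$, and put
$$R=(1+\gamma)L,\qquad\rho=\frac{\gamma M}\epsilon,\qquad\Omega=\frac{\kappa(1-2\gamma)M}{R\epsilon},$$
so that $\alpha\Lambda^2=q'\lambda^2$ with $q'>q$. Take $\psi$ from Lemma 2.

Call the multiples of $T/2$ in $[0,KT]$ *sites*. Core bursts at other times cannot be heard during $[0,KT]$. At a site $s$ where the core fires, let $G_s$ be a sum of $L$ fresh unit exponentials. At the other sites, let $G_s=0$. If some $G_s>R$, the attackers stay silent. Otherwise they emit $\mathrm{Poi}(Q)$, where $U=[-T,(K+1)T]$ and
$$Q=\rho\mathbf 1_U+\sum_s\big[(R-G_s)\psi_++G_s\psi_-\big](\cdot-s).$$
By (2), the translates of $\psi$ have disjoint supports inside $U$. Hence $\rho\le Q\le\rho+R\Omega/\kappa=(1-\gamma)M/\epsilon$ on $U$.

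*Part II (the observations):* The bracket in $Q$ equals $R\psi_-+(R-G_s)\psi$. Therefore
$$Q*\varphi=I-\sum_sG_s\varphi(\cdot-s)+\sum_s(R-G_s)\zeta(\cdot-s), \tag{9}$$
where
$$I=\Big(\rho\mathbf 1_U+R\sum_s\psi_-(\cdot-s)\Big)*\varphi+R\sum_s\varphi(\cdot-s).$$
The function $I$ does not depend on $\theta$. We pass from the observed timestamps, which lie in $O=[-D,KT-D]$, to $\mathrm{Poi}(I)$ on $O$ in four steps.

1. Ignore the possibility that the attackers must stop. By (F3), this costs at most $(3KTM/\epsilon)e^{-\gamma^2M/2}$ in total variation.

2. Remove the clipping from the attack pulses and from the core pulses at the sites. This costs at most $6K(L+TM/\epsilon)e^{-D^2/8\sigma^2}$.

3. Delete the last sum in (9). On $O$ we have $Q*\varphi\ge\rho/2$. By (F1), (8) and $\rho\sigma=\gamma\lambda L$, the squared cost is at most
$$\frac{2R^2}{\rho}\int\Big(\sum_s|\zeta(y-s)|\Big)^2dy\le\frac{CKR^2\Lambda^4e^{-\alpha\Lambda^2}}{\rho\sigma}\le C\lambda^3e^{-(q'-q)\lambda^2}.$$

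4. At each firing site, apply Lemma 3 to the $L$ core pulses and the Poisson component of intensity $(R-G_s)\varphi(\cdot-s)$. This replaces them by $\mathrm{Poi}(R\varphi(\cdot-s))$. By (F2), the total cost is at most $3Ke^{-\gamma^2L/4}$.

The resulting process is $\mathrm{Poi}(I)$. By (2) and (3), steps 1, 2 and 4 each cost at most $Ce^{CH-cC_0H}$. The four costs therefore total less than $0.05$ for large $C_0$.

The two observation laws are thus within distance $0.1$. No estimate is closer than $T/4$ to both $0$ and $T/2$, so its two success probabilities sum to at most $1.1$. ∎

**Corollary 2 (Sharp threshold).** *Let $L\to\infty$ with $J=0$, $M=o(L)$ and $M/\ln L\to\infty$. Suppose that $N$ and $T/\epsilon$ are at most polynomial in $L$, that $T\ge4D$, and that $D/(\sigma\sqrt{\ln L})\to\infty$. Fix $x>0$ and let*
$$\sigma=x\sigma_c,\qquad\sigma_c=\frac{\epsilon L\sqrt{\ln L}}{\kappa M}.$$
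*If $x<1$, three periods suffice to join with probability tending to $1$. If $x>1$, the least number of periods needed to join with probability $2/3$ is $L^{x^2-1+o(1)}$.*

*Proof.* Here $\kappa^2\lambda^2=x^2\ln L$ and $H=O(\ln L)$. So (2) and (3) eventually hold for every fixed $C_0$. Apply Theorem 1(b) with $p=1/L$, and Theorem 2, with $q$ arbitrarily close to $\kappa^2$. For $x<1$, Theorem 1 permits $K=1$. ∎

**Remark 4.** Theorem 2 applies to every extension of [5] that preserves the attack-independent firing schedule of the oscillators already synchronized. It does not restrict the latecomer's memory, computation or transmissions.

## VII. Extension to the Case Where All Oscillators May Adapt

A network might try to avoid Theorem 2 by answering a latecomer or moving toward its phase. We now allow any mechanism in which each legitimate oscillator emits at most $E$ pulses in any half-open interval of length $T$, where $E\ge1$ is an integer. An oscillator's pulses and phase may depend causally on its local time, its received pulses, its identity, its random bits and the graph. In this section we set $L=NE$ in (1).

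Let $N>30$, and let $M\le N/5$ be even. Choose legitimate oscillators $u,v$, and split the attackers into equal groups $\mathcal A_u,\mathcal A_v$. From the complete graph, delete the edges between $u$ and $\mathcal A_v$ and those between $v$ and $\mathcal A_u$. The resulting network $\mathcal G$ has $d=N-1-M/2$ and satisfies $M<d-\lfloor2N/3\rfloor$.

All legitimate oscillators except $u,v$ start together before time $0$. Oscillator $u$ is turned on at time $0$. Oscillator $v$ is turned on at time $0$ in *Scenario 1* and at time $T/2$ in *Scenario 2*.

**Theorem 3.** *Assume (2) and (3) with a sufficiently large absolute constant $C_0$, where $\lambda=\sigma M/(\epsilon NE)$. Let $\Delta<T/8$ and $K\ge1$. Suppose that either*

*(a) the attackers are predictive and $K\le e^{\lambda^2/200}/(NE)$, or*

*(b) the attackers are reactive and $K\le e^{\lambda^{2/3}/40}/(NE)$.*

*For every such mechanism on $\mathcal G$, there is an attack under which, in one of the two scenarios, the legitimate oscillators are $\Delta$-synchronized at time $KT$ with probability at most $0.55$.*

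*Proof.* The attackers will make $u$ and $v$ hear nearly independent stationary noise. Below, "small" means tending to $0$ uniformly as $C_0\to\infty$.

*Part I (the kernel):* Put $B=M/(48L\epsilon)=\lambda/(48\sigma)$. We need $\psi$ supported in $[-W,W]$ such that
$$|\psi|\le B,\qquad\sigma\le W\le D/4,\qquad KL\|\zeta\|_1\text{ is small}, \tag{10}$$
where $\zeta=\psi*\varphi-\varphi$. In case (b), $\psi$ must also vanish on the negative axis.

In case (a), use Lemma 2 with $\Omega=\kappa B$ and $\alpha=3/4$. Then $\|\zeta\|_1\le C\Lambda^2e^{-3\Lambda^2/8}$, and $\frac38(\kappa/48)^2>1/200$.

In case (b), let $n=\lfloor(\lambda/48)^{2/3}/e\rfloor$ and $W=\sigma\sqrt n\,e^{-3/2}$. Using the Legendre polynomials $P_j$, put
$$\psi(t)=\frac1W\sum_{j=0}^{n-1}(2j+1)P_j(1-2t/W)\quad\text{on }[0,W],$$
and $\psi=0$ elsewhere. Since $|P_j|\le1$ on $[-1,1]$, we have $|\psi|\le n^2/W\le B$. By orthogonality, integration against $\psi$ evaluates every polynomial of degree less than $n$ at $0$. The Hermite formula for Gaussian derivatives gives $\|\varphi^{(n)}\|_1\le\sigma^{-n}\sqrt{n!}$. Taylor's theorem and $n!\ge(n/e)^n$ now yield
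$$\|\zeta\|_1\le\|\psi\|_1\frac{W^n\|\varphi^{(n)}\|_1}{n!}\le\frac{n^2(W/\sigma)^n}{\sqrt{n!}}\le n^2e^{-n}.$$
This suffices because $48^{2/3}e<40$. In both cases, the bounds on $W$ follow from (2).

*Part II (the attack):* Put $R=2L$ and $\rho=RB=M/(24\epsilon)$. Define cells $\Gamma_j=[jW,(j+1)W)$ and frames $U_j=[(j-1)W,(j+2)W)$. We use the cells that meet $[-2T,(K+3)T]$.

Fix $i\in\{u,v\}$ and such a cell. Let $s_1\le\dots\le s_\ell$ be the times of the pulses sent in it by legitimate oscillators other than $i$. Then $\ell\le L$. The group $\mathcal A_i$ draws fresh unit exponentials $G_m$ and emits a Poisson process with intensity
$$\rho\mathbf 1_{U_j}-\sum_mG_m\psi(\cdot-s_m). \tag{11}$$
Terms with $G_1+\dots+G_m>R$ are omitted, so (11) lies in $[0,2\rho]$. The group generates this process by thinning a fresh process of rate $2\rho$ on $U_j$.

At most three frames overlap, so each group's total rate before thinning is at most $6\rho=M/(4\epsilon)$. By (3) and (F3), with $m=M/2$ and $\gamma=1/2$, the probability of a separation violation is small. We may therefore analyze the run in which the attackers never stop.

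Legitimate pulses in $\Gamma_j$ depend only on the random bits and on pulses sent before $(j+1)W-D/2\le(j-1)W$, together with their delays. They are thus determined before frame $j$ begins, and predictive attackers can compute (11) in time. In case (b), the value of (11) at time $t$ involves only pulses with $s_m\le t$. Reactive attackers can therefore carry out the thinning as time passes.

*Part III (the two views):* Reveal the run cell by cell. Before step $j$, condition on all legitimate random bits, all legitimate pulses sent before $jW$, all earlier frames, and all delays of these pulses. By Part II, this fixes the legitimate pulses in $\Gamma_j$. Let $\ell_j$ be their number.

Let $Y_j^i$ consist of the timestamps at $i$ of these pulses and of the pulses of $\mathcal A_i$ for frame $j$. The processes $Y_j^u$ and $Y_j^v$ are conditionally independent, because they use different attackers and different delays.

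For $0\le t\le\sigma$, we have $\varphi(y-t)+\varphi(y+t)\ge2e^{-1/2}\varphi(y)\ge\varphi(y)$. Since $W\ge\sigma$, it follows that
$$\rho\mathbf 1_{U_j}*\varphi\ \ge\ \rho\sigma\,\varphi(\cdot-s_m)\ \ge\ R\,\varphi(\cdot-s_m).$$
Now remove the clipping, replace $\psi*\varphi$ by $\varphi$ using (F1), and apply Lemma 3 and (F2). The conditional law of $Y_j^i$ is then within
$$e_j=2(\ell_j+6\rho W)e^{-D^2/8\sigma^2}+\ell_j\|\zeta\|_1+e^{-L/4}$$
of $\mathrm{Poi}(\rho\mathbf 1_{U_j}*\varphi)$.

Successive maximal couplings replace all the $Y_j^i$ by Poisson processes that are independent of one another and of the random bits. They fail with probability at most $2\,\mathbb E\sum_je_j$. There are at most $7KT/W$ cells, and $\sum_j\ell_j\le8KL$. By (2), (3), (10) and $L\ge M$, the failure probability is small.

For each $i$, the replacement processes have total intensity $\rho\sum_j\mathbf 1_{U_j}*\varphi$. On $[-D,(K+1)T]$ this differs from $3\rho$ by at most $6\rho e^{-T^2/2\sigma^2}$, which adds another small error by (F1). Legitimate pulses outside our cells have no timestamps in that interval.

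Consequently, in either scenario, the random bits and the observations of $u$ and $v$ during their first $K$ local periods are within distance $0.05$ of the same law. Under that law, the observations are two Poisson processes of rate $3\rho$, independent of each other and of the bits.

*Part IV (failure of synchronization):* Let $\Phi_u,\Phi_v$ be the phases of $u,v$ when their own clocks read $KT$. By Part III, the laws of this pair in the two scenarios are within distance $0.1$.

In Scenario 1, $\Delta$-synchronization at time $KT$ forces $\Phi_v-\Phi_u$ to be within $2\Delta$ of $0$ modulo $T$. In Scenario 2, it forces this difference to be within $2\Delta$ of $T/2$. These events are disjoint because $\Delta<T/8$. The two synchronization probabilities therefore sum to at most $1.1$. ∎

**Remark 5.** Corollary 1 applies to $\mathcal G$, uses $E=1$, and has a value of $\lambda$ within a factor $12/7$ of the one used here. Suppose that (2) and (3) hold and that $\lambda^2\ge400\ln(NT/\epsilon)$. Then, against predictive attackers, the optimal time to reach $\sigma$-synchronization on $\mathcal G$ with probability $2/3$ and one pulse per period is $e^{\Theta(\lambda^2)}$ periods.

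## VIII. Conclusions

Under Gaussian jitter, a minimum separation between attack pulses protects a late oscillator only up to a definite noise level. In the regime of Corollary 2, this level is $\epsilon L\sqrt{\ln L}/(\kappa M)$, and we determined the exponent of the joining time above it. On the networks of Theorem 3, allowing every oscillator to adapt changes the exponent by at most a constant factor, provided that each emits one pulse per period and the attackers are predictive.

Our mechanism needs a synchronized majority, drift-free clocks and knowledge of the jitter law, and we have not computed $C_0$. Two questions remain open. One is the exact exponent when $M$ is a fixed fraction of $L$. The other is whether adaptive mechanisms can improve on the power $2$ against reactive attackers, for which we proved only the power $2/3$.
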